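# Curvature and kinematic formulas for γ-paraconvex sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $1<\gamma\le 2$. The compact γ-paraconvex subsets of $\mathbb R^d$ include the regular compact sublevel sets of γ-paraconvex functions and the compact domains of class $C^{1,\gamma-1}$. For $\gamma=2$ they are the compact sets of positive reach. We prove that, for $\gamma>2-2/d$, they have finite intrinsic volumes and normal cycles in the sense of distributions, and satisfy the Gauss–Bonnet formula and the global kinematic formulas. For $d\ge3$ the exponent is sharp, and the principal kinematic formula already fails at $\gamma=2-2/d$. We also find the critical exponent for each intrinsic volume. In particular, the principal kinematic formula holds for all compact $C^{1,\alpha}$ domains of $\mathbb R^3$ if and only if $\alpha>1/3$.

**Keywords:** γ-paraconvex sets, γ-monotonicity, constraint qualification, intrinsic volumes, kinematic formula, normal cycle.

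## 1. Introduction

Following Rolewicz (1979), a function $f$ is called γ-paraconvex if, for some $C>0$,

$$f(\lambda x+(1-\lambda)y)\le\lambda f(x)+(1-\lambda)f(y)+C|x-y|^\gamma$$

for all $x,y$ and all $\lambda\in[0,1]$. Jourani (1996) showed that the first order theory of convexity survives for every $\gamma>1$: the usual subdifferentials coincide, they are γ-monotone, and they obey the sum rule under a qualification condition. We ask how much of the second order theory survives, in its geometric form, the theory of curvature.

For $\gamma=2$ the answer is classical. Regular sublevel sets then have positive reach (Bangert, 1982). Federer (1959) attached curvature measures to such sets, with total masses $V_0,\dots,V_d$, and proved the kinematic formulas

$$\int_G V_j(A\cap gB)\,dg=\sum_{k=j}^d\frac{[k]\,[d+j-k]}{[j]\,[d]}\,V_k(A)V_{d+j-k}(B).\tag{1}$$

Here $G$ is the group of rigid motions of $\mathbb R^d$, and $[k]$ is $k!$ times the volume of the unit ball of $\mathbb R^k$. The number $V_0$ is the Euler characteristic $\chi$, and the case $j=0$ is the principal kinematic formula.

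The theory has since been extended to subanalytic sets (Fu, 1994) and to sets defined by differences of convex functions (Pokorný and Rataj, 2013; Fu, Pokorný and Rataj, 2017). See Rataj and Zähle (2019) for further classes. These extensions rest on a normal cycle of finite mass. For $\gamma<2$ no such object is available, since even a $C^{1,\gamma-1}$ boundary may have infinite total absolute curvature in every open piece. We know of no earlier kinematic formula for general $C^{1,\alpha}$ domains with $\alpha<1$ and $d\ge3$.

We determine the exponents for which (1) persists. For $0\le j\le d-1$ put

$$m_j=\min(d-j,\,d-1),\qquad \gamma_j=2-\frac2{m_j+1},\qquad \theta_j=m_j+1-\frac{2m_j}{\gamma}.$$

Thus $\gamma_0=\gamma_1=2-2/d$, and $\theta_j>0$ iff $\gamma>\gamma_j$. Let $A$ and $B$ be compact γ-paraconvex sets. First, we show that for $\gamma>\gamma_0$ the qualification condition holds for $A$ and almost every copy $gB$. Second, we prove that for $\gamma>\gamma_j$ the intrinsic volume $V_j$ exists and (1) holds, with absolutely convergent integrals. Third, we construct the $j$-th curvature distribution for $\gamma>\gamma_j$ and the whole normal cycle for $\gamma>\gamma_0$. Finally, we show that the exponents $\gamma_j>1$ cannot be lowered, or even attained, in the second and third results. We do not treat local versions of (1).

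The method is to replace $A$, with an error $\varepsilon$, by a smooth body whose principal curvatures are bounded below by a multiple of $-\varepsilon^{1-2/\gamma}$. No upper bound is needed. We then count the changes of topology of the intersections when $\varepsilon$ is halved.

Two of the underlying ideas come from earlier work. Cohen-Steiner and Edelsbrunner (2007) bounded differences of curvature integrals by a distance times a total absolute curvature; see also Cohen-Steiner and Commaret (2024). Summation over scales is familiar from the work of Yomdin (1985) on Betti numbers of fibres and of Züst (2011) on Hölder forms. A related threshold for the Hessian determinant is due to Baer and Jerison (2015).

Throughout, $d\ge2$ and $1<\gamma\le2$. We write $d_A$ for the distance to $A$ and $d_H$ for the Hausdorff distance. A *smooth body* is a compact $d$-dimensional $C^\infty$ submanifold of $\mathbb R^d$ with boundary. Its principal curvatures $\kappa_i$ are taken with the sign that makes them positive for a ball. The $k$-th elementary symmetric functions of the $\kappa_i$ and of the $|\kappa_i|$ are $\sigma_k$ and $s_k$. For $gx=\varrho x+z$ we set $dg=d\varrho\,dz$, where $d\varrho$ is the invariant probability on $SO(d)$. On the space $\mathcal E_m$ of affine $m$-planes $E=L+z$, $z\in L^\perp$, we set $dE=dL\,dz$, where $dL$ is the invariant probability.

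## 2. Some properties of γ-paraconvex sets

We use a midpoint form of the intrinsic paraconvexity studied by Ngai and Penot (2008).

DEFINITION 2.1 *A compact set $A\subset\mathbb R^d$ is γ-paraconvex with constant $C$ if*

$$d_A\Big(\frac{x+y}2\Big)\le C|x-y|^\gamma,\qquad\forall x,y\in A.$$

*The class of nonempty such sets contained in the closed ball of centre $0$ and radius $R$ is denoted by $\mathcal P=\mathcal P(\gamma,C,R)$.*

The sign $\lesssim$ will denote an inequality up to a factor depending only on $d,\gamma,C,R$.

Compact submanifolds and compact domains of class $C^{1,\gamma-1}$ are γ-paraconvex, as their local graph representations show. So is a compact set $A=\{f\le0\}$, where $f:\mathbb R^d\to\mathbb R$ is continuous and γ-paraconvex and $0\notin\partial f(x)$ whenever $f(x)=0$. Indeed, the last condition gives an error bound $d_A\le a\max(f,0)$ on bounded sets (see Ioffe, 2000), which we apply at the midpoint.

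Let $\operatorname{nor}A$ be the set of pairs $(x,\nu)$ such that $x\in A$ and $\nu$ is a unit Fréchet normal to $A$ at $x$. The next statement is the analogue for sets of Theorem 3.1 in Jourani (1996). Results of this type are known (Ngai and Penot, 2008); we give a proof because we need uniform constants.

PROPOSITION 2.1 *There is $C_1\ge1$, depending only on $\gamma$ and $C$, such that every $A\in\mathcal P$ satisfies*

$$\langle\nu,y-x\rangle\le C_1|y-x|^\gamma,\qquad\forall(x,\nu)\in\operatorname{nor}A,\ \forall y\in A.\tag{2}$$

*Conversely, a compact set satisfying (2) is γ-paraconvex with constant $C_1$.*

**Proof.** We may assume that $C|y-x|^{\gamma-1}\le1/4$, since otherwise (2) holds with $C_1=4C$. Let $y_0=y$ and let $y_{k+1}$ be a point of $A$ nearest to $(x+y_k)/2$. The numbers $r_k=|y_k-x|$ satisfy

$$r_{k+1}\le\tfrac12r_k(1+2Cr_k^{\gamma-1}).$$

Hence $r_k\le(3/4)^kr_0$, and substituting this in the last factor gives $r_k\lesssim2^{-k}r_0$. For $w_k=2^k(y_k-x)$ we get

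$$|w_{k+1}-w_k|\le2^{k+1}Cr_k^\gamma\lesssim2^{-k(\gamma-1)}r_0^\gamma.$$

So $w_k$ converges to a vector $w$ of the contingent cone at $x$, with $|w-(y-x)|\lesssim r_0^\gamma$. As $\langle\nu,w\rangle\le0$, (2) follows.

Conversely, let $x,y\in A$ and $z=(x+y)/2\notin A$. Let $p\in A$ be nearest to $z$ and put $\nu=(z-p)/|z-p|$. Both $|x-p|$ and $|y-p|$ are at most $|x-y|$, so

$$d_A(z)=\tfrac12\langle\nu,x-p\rangle+\tfrac12\langle\nu,y-p\rangle\le C_1|x-y|^\gamma.\qquad■$$

For $\gamma=2$, (2) characterizes positive reach (Federer, 1959). For every $\gamma$ it shows that $\operatorname{nor}A$ is closed, so that limiting normals are Fréchet normals, and that $\operatorname{nor}A$ is γ-monotone. We exploit the monotonicity through Minty's change of variables, performed at a fixed scale.

LEMMA 2.1 *Let $A\in\mathcal P$ and $0<\delta\le1$. Then $\operatorname{nor}A$ is the union of $\lesssim\delta^{1-d}$ pieces such that, for $(x,\nu)$ and $(x',\nu')$ in the same piece,*

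$$|x-x'|\lesssim\delta,\qquad|\nu-\nu'|\lesssim\delta^{\gamma-1},\qquad|\langle\nu,x-x'\rangle|\lesssim\delta^\gamma.\tag{3}$$

*In particular, the set $\{0<d_A\le\delta\}$ has volume $\lesssim\delta$.*

**Proof.** First divide $\operatorname{nor}A$ into $\lesssim1$ parts, on each of which $C_1|x-x'|^{\gamma-1}\le1/8$ and $|\nu-e|\le1/8$ for a fixed unit vector $e$. Let $\pi$ be the orthogonal projection onto $e^\perp$. For two points of the same part put

$$r=\frac{\delta^{2-\gamma}}{16C_1},\qquad a=x-x',\qquad b=r(\nu-\nu').$$

By (2), $|\langle e,a\rangle|\le|a|/4$ and

$$-2\langle a,b\rangle\le4C_1r|a|^\gamma\le\tfrac14(\delta^2+|a|^2).$$

Since $b\perp\nu+\nu'$, we also have $|\langle e,b\rangle|\le|b|/8$. Therefore

$$|a|^2+|b|^2\le|\pi(a+b)|^2+\tfrac18(|a|^2+|b|^2)+\tfrac14(\delta^2+|a|^2).$$

Subdivide each part according to the cell which contains $\pi(x+r\nu)$, in a grid of $e^\perp$ with cells of diameter $\delta$. There are $\lesssim\delta^{1-d}$ pieces, and on each of them $|a|^2+|b|^2\le2\delta^2$. This gives the first two inequalities of (3). The third follows from them and from (2), applied at $x$ and at $x'$.

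Finally, a point with $0<d_A\le\delta$ lies within $\delta$ of some $x$ with $(x,\nu)\in\operatorname{nor}A$. Such points are thus covered by $\lesssim\delta^{1-d}$ balls of radius $\lesssim\delta$. ■

## 3. Generic validity of the qualification condition

We say that $A$ and $B$ *touch* if $(x,\nu)\in\operatorname{nor}A$ and $(x,-\nu)\in\operatorname{nor}B$ for some $(x,\nu)$. Absence of touching is the usual qualification condition for the intersection.

THEOREM 3.1 *Let $\gamma>2-2/d$ and $A,B\in\mathcal P$. Then, for almost every $g\in G$, the sets $A$ and $gB$ do not touch and $A\cap gB$ is γ-paraconvex, with a constant depending on $g$.*

**Proof.** Apply Lemma 2.1 to both sets and fix a point in each piece. Suppose that $A$ and $gB$ touch. Then $gy=x$ and $\varrho\eta=-\nu$ for some $(x,\nu)\in\operatorname{nor}A$ and $(y,\eta)\in\operatorname{nor}B$. Let $(x_0,\nu_0)$ and $(y_0,\eta_0)$ be the chosen points of their pieces. We have

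$$\langle\nu,gy_0-x_0\rangle=\langle\nu,x-x_0\rangle+\langle\eta,y-y_0\rangle,$$

so (3) yields

$$|\varrho\eta_0+\nu_0|\lesssim\delta^{\gamma-1},\qquad|gy_0-x_0|\lesssim\delta,\qquad|\langle\nu_0,gy_0-x_0\rangle|\lesssim\delta^\gamma.$$

These conditions define a set of motions of measure $\lesssim\delta^{(\gamma-1)(d-1)}\delta^{d-1+\gamma}$. There are $\lesssim\delta^{2-2d}$ pairs of pieces. The touching motions therefore have measure $\lesssim\delta^{\gamma d-2(d-1)}$, which tends to $0$ with $\delta$.

If $A$ and $gB$ meet without touching, the standard metric inequality $d_{A\cap gB}\le a(d_A+d_{gB})$ holds near each common point (see Ioffe, 2000). By compactness it holds on any bounded set, with a larger $a$. It remains to apply it to midpoints of points of $A\cap gB$. ■

## 4. Approximation by smooth bodies

Put

$$\Lambda=\Lambda(\varepsilon)=K\varepsilon^{1-2/\gamma},\qquad K=8C_1(400C_1)^{2/\gamma-1}.$$

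Since $\gamma>1$, we may and do restrict attention to $\varepsilon\le1$ so small that $\Lambda\varepsilon\le10^{-5}$. Note that $\Lambda\ge1$, that $\Lambda$ is nonincreasing in $\varepsilon$, and that $\varepsilon\Lambda^{m_j}=K^{m_j}\varepsilon^{\theta_j}$.

LEMMA 4.1 *For $A\in\mathcal P$ there is $f_\varepsilon\in C^\infty(\mathbb R^d)$ such that*

$$D^2f_\varepsilon\ge-\Lambda I\ \text{ on }\mathbb R^d,\qquad|f_\varepsilon-d_A|\le\varepsilon/50\ \text{ on }\{d_A\le20\varepsilon\}.\tag{4}$$

**Proof.** Let

$$F(x)=\sup\Big\{\langle\nu,x-y\rangle-\frac\Lambda2|x-y|^2:\ (y,\nu)\in\operatorname{nor}A\cup(A\times\{0\})\Big\}.$$

Then $F+\Lambda|\cdot|^2/2$ is finite and convex. Let $p\in A$ be nearest to $x$. The choice $y=p$ gives $F\ge d_A-\Lambda d_A^2/2$.

For any $y\in A$ we have $|p-y|\le2|x-y|$. Define $\delta$ by $4C_1\delta^\gamma=\varepsilon/100$. By (2) and the inequality $r^\gamma\le\delta^\gamma+\delta^{\gamma-2}r^2$,

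$$\langle\nu,x-y\rangle\le d_A(x)+4C_1|x-y|^\gamma\le d_A(x)+\frac\varepsilon{100}+\frac\Lambda2|x-y|^2.$$

Thus $|F-d_A|\le\varepsilon/100$ on $\{d_A\le20\varepsilon\}$. A sufficiently fine mollification of $F$ satisfies (4). ■

DEFINITION 4.1 *Let $A\in\mathcal P$ and $U=\{d_A<10\varepsilon\}$. A function $\varphi\in C^\infty(\mathbb R^d)$ is $\varepsilon$-admissible for $A$, of level $t\in[2,4]$, if $D^2\varphi\ge-\Lambda I$ on $\mathbb R^d$ and $|\varphi-d_A+t\varepsilon|\le\varepsilon/10$ on $U$. We set*

$$A(\varphi)=\{x\in U:\ \varphi(x)\le0\}.$$

*An $\varepsilon$-pair is a pair $(A(\varphi),A(\psi))$, where $\varphi$ and $\psi$ are $\varepsilon$-admissible for the same $A$, of levels $4$ and $2$ respectively.*

LEMMA 4.2 *If $\varphi$ is $\varepsilon$-admissible for $A$, then $P=A(\varphi)$ is a smooth body of reach at least $1/(4\Lambda)$, and $A\subset P\subset\{d_A\le5\varepsilon\}$. It is γ-paraconvex with a constant $\lesssim1$, and*

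$$\int_{\partial P}s_k\lesssim\Lambda^k,\qquad0\le k\le d-1.\tag{5}$$

*Moreover $|\nabla\varphi|\ge1/2$ on $\partial P$.*

**Proof.** The inclusions are clear. Let $x\in U$ with $\varphi(x)=0$, and let $p\in A$ be nearest to $x$. Then $r=d_A(x)$ lies in $[\varepsilon,5\varepsilon]$, and

$$r-\varepsilon/5\le\varphi(x)-\varphi(p)\le r|\nabla\varphi(x)|+\Lambda r^2/2.$$

So $|\nabla\varphi(x)|\ge1/2$ and $P$ is a smooth body. The lower bound on $D^2\varphi$ shows that $\kappa_i\ge-2\Lambda$ and that the outer unit normal satisfies

$$\langle\nu(x),y-x\rangle\le\Lambda|y-x|^2,\qquad x\in\partial P,\ y\in P.\tag{6}$$

For $0<s\le1/(4\Lambda)$ this gives $|x+s\nu(x)-y|^2\ge s^2+|x-y|^2/2$. Hence $x$ is the unique point of $P$ nearest to $x+s\nu(x)$, which proves the bound on the reach.

The map $(x,s)\mapsto x+s\nu(x)$ is therefore injective on $\partial P\times\,]0,1/(4\Lambda)]$, with values in $\{0<d_A\le1/\Lambda\}$. Its Jacobian is $\prod(1+s\kappa_i)$, and $1+s\kappa_i\ge(1+s|\kappa_i|)/3$. Integrating over $1/(8\Lambda)\le s\le1/(4\Lambda)$ and using Lemma 2.1, we obtain

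$$\frac1\Lambda\int_{\partial P}\prod_i\Big(1+\frac{|\kappa_i|}\Lambda\Big)\lesssim\frac1\Lambda,$$

which is (5).

Finally, let $z$ be the midpoint of $x,y\in P$. If $|x-y|^\gamma\le\varepsilon$, then (6) and the converse part of Proposition 2.1 give $d_P(z)\le\Lambda|x-y|^2\le K|x-y|^\gamma$. Otherwise

$$d_P(z)\le d_A(z)\le5\varepsilon+C(|x-y|+10\varepsilon)^\gamma\lesssim|x-y|^\gamma.\qquad■$$

LEMMA 4.3 *For an $\varepsilon$-pair $(P,Q)$ there is a smooth function $h$ on $U$ such that $Q=\{h\le0\}$ and $P=\{h\le1\}$. On the shell $\Omega=\{0\le h\le1\}$ we have $|\nabla h|\ge1/(5\varepsilon)$ and*

$$\int_\Omega s_k\,dx\lesssim\varepsilon\Lambda^k,\qquad0\le k\le d-1,\tag{7}$$

*where $s_k(x)$ refers to the level surface of $h$ through $x$.*

**Proof.** On $U$ we have $1.8\varepsilon\le\psi-\varphi\le2.2\varepsilon$. Put $h=\psi/(\psi-\varphi)$. For $s\in[0,1]$ the function $\varphi_s=(1-s)\psi+s\varphi$ is admissible and $\{h\le s\}=A(\varphi_s)$. On $\{h=s\}$ we have $\nabla h=\nabla\varphi_s/(\psi-\varphi)$. Lemma 4.2 and the coarea formula finish the proof. ■

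Let $\varepsilon_i=2^{-i}$ for $i\ge i_0$, where $i_0$ depends only on $\gamma$ and $C$. Choose $f_{\varepsilon_i}$ satisfying (4), and put

$$A_i=A(f_{\varepsilon_i}-2\varepsilon_i).$$

We call $(A_i)$ an *approximating sequence* of $A$.

PROPOSITION 4.1 *Let $(A_i)$ and $(A_i')$ be approximating sequences of $A,A'\in\mathcal P$. If $d_H(A,A')\le\varepsilon_i/100$, then $(A_i,A'_{i+1})$ is an $\varepsilon_{i+1}$-pair. In particular $(A_i,A_{i+1})$ is an $\varepsilon_{i+1}$-pair, and $(A_i)$ decreases to $A$.*

**Proof.** Put $\varepsilon=\varepsilon_{i+1}$, so that $|d_A-d_{A'}|\le\varepsilon/50$. By (4), the functions defining $A_i$ and $A'_{i+1}$ are $\varepsilon$-admissible for $A$, of levels $4$ and $2$, with errors at most $\varepsilon/25$. On the neighbourhoods in (4), their nonpositive values occur only in $\{d_A\le5\varepsilon\}$. So the change of $U$ does not change the bodies. ■

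## 5. Counting tangencies

Let $M\subset\mathbb R^d$ be a smooth submanifold without boundary, of dimension $l\le d-1$. For $y\in M$, let $\tau_k(y)$ be the maximum, over the unit normals $\eta$ at $y$, of $s_k$ computed from the shape operator of $M$ in the direction $\eta$. The following lemma is an instance of the Kac–Rice method.

LEMMA 5.1 *Let $h$ be smooth and without critical points on an open set $O\subset\mathbb R^d$, and let $\Omega\subset O$ be compact. For almost every $g$, the critical points of $h|_{gM\cap O}$ are nondegenerate. The number $n(g)$ of those lying in $\Omega$ satisfies*

$$\int_Gn(g)\,dg\le c_d\sum_{k=0}^l\int_\Omega s_k\,dx\int_M\tau_{l-k}.\tag{8}$$

**Proof.** For $l=0$ every point is critical and (8) is Fubini's theorem. Let $l\ge1$ and $\nu=\nabla h/|\nabla h|$. For $gy\in O$, let $F_g(y)$ be the orthogonal projection of $\varrho^{-1}\nu(gy)$ onto $T_yM$. The critical points correspond to the zeros of the vector field $F_g$, and nondegenerate ones to nondegenerate zeros.

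Fix $y$, and use $x=gy$ and $\varrho$ as coordinates on $G$, so that $dg=dx\,d\varrho$. The map $\varrho\mapsto F_g(y)$ is a submersion at its zeros. Parametric transversality gives the first assertion. Moreover, the set of $\varrho$ with $|F_g(y)|<t$ has measure at most $c_dt^l$.

At a zero, the covariant derivative $\nabla F_g(y)$ is a sum $S+S'$. Here $S$ is, up to the rotation $\varrho$, the compression to $\varrho T_yM$ of the shape operator of the level surface at $x$, and $S'$ is a shape operator of $M$ in a unit normal direction. Expansion in minors gives

$$|\det\nabla F_g(y)|\le c_d\sum_{k=0}^ls_k(x)\tau_{l-k}(y).\tag{9}$$

Let $M'\Subset M$ and $\Omega'\Subset O$ be open, with $\Omega\subset\Omega'$. By the inverse function theorem, the number of nondegenerate zeros in $M'\cap g^{-1}\Omega'$ is at most

$$c_d\liminf_{t\to0^+}\ t^{-l}\int_{M'}\mathbf 1_{\{gy\in\Omega',\ |F_g(y)|<t\}}\,|\det\nabla F_g(y)|\,dy.$$

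On the set of integration, (9) holds up to an error which tends to $0$ uniformly with $t$. We integrate in $g$ and apply the theorems of Fatou and Fubini. Letting $\Omega'$ decrease to $\Omega$, and then $M'$ increase to $M$, we obtain (8). ■

We use Čech cohomology with rational coefficients. The Euler characteristic of a compact set is defined when its cohomology has finite total dimension. For a compact pair $Y\subset X$, let $\beta(X,Y)$ be the total dimension of $\check H^*(X,Y)$. By the exact sequences of a pair and of a triple:

- $\beta$ is subadditive along chains of inclusions;
- $|\chi(X)-\chi(Y)|\le\beta(X,Y)$ whenever both characteristics are defined;
- $\beta(X,Y)=0$ iff the inclusion induces an isomorphism in cohomology.

The integrands in the next statement are measurable, since by transversality they are locally constant off a closed null set.

PROPOSITION 5.1 *Let $(P,Q)$ be an $\varepsilon$-pair and $0\le j\le d-1$. Let $B$ be a smooth body of volume at most $a$ such that $\int_{\partial B}s_k\le a\Lambda^k$ for $0\le k\le d-1$. Then*

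$$\int_G\int_{\mathcal E_{d-j}}\beta(P\cap gB\cap E,\ Q\cap gB\cap E)\,dE\,dg\lesssim a\,\varepsilon^{\theta_j}.\tag{10}$$

*Moreover,*

$$\int_{\mathcal E_{d-j}}\beta(P\cap E,\ Q\cap E)\,dE\lesssim\varepsilon^{\theta_j}.\tag{11}$$

**Proof.** Put $m=d-j$, and let $h$ and $\Omega$ be as in Lemma 4.3. After the substitution of $gE$ for $E$, the integrand in (10) becomes $\beta(P\cap gX,Q\cap gX)$, where $X=B\cap E$. For almost every $E$, the set $X$ is a compact $m$-manifold with boundary $\partial X=E\cap\partial B$.

*Step 1*: Fix such an $E$. For almost every $g$, the following properties hold in $\Omega$.

- The restrictions of $h$ to $gE$ and to $g\,\partial X$ have only nondegenerate critical points.
- None of these points has value $0$ or $1$.
- No critical point of $h|_{gE}$ lies on $g\,\partial X$.

The first is part of Lemma 5.1. For the second, apply (8) to the null set $\partial P\cup\partial Q$. For the third, apply (8) to shrinking neighbourhoods of $\partial X$ in $E$. If $m=d$, then $h|_{gE}$ has no critical point in $\Omega$ and only $\partial X$ has to be considered.

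By Morse theory on manifolds with boundary (Braess, 1974), $P\cap gX$ is then obtained from $Q\cap gX$, up to homotopy, by attaching at most one cell for each critical point in $gX\cap\Omega$ of either restriction. We apply (7) and (8) to $\partial X$ and, if $m<d$, to the relative interior of $X$, which is flat. This gives

$$\int_G\beta(P\cap gX,Q\cap gX)\,dg\lesssim\mathbf 1_{\{m<d\}}\,\varepsilon\Lambda^m\operatorname{vol}_m(X)+\sum_{k=0}^{m-1}\varepsilon\Lambda^{m-1-k}\int_{\partial X}\tau_k.\tag{12}$$

*Step 2*: We integrate over $E=L+z$. The integral of $\operatorname{vol}_m(X)$ is the volume of $B$. Let $\pi_L$ be the projection onto $L$ and $\nu$ the unit normal of $B$. The second fundamental form of $\partial X$ in $E$ is the restriction of that of $\partial B$, divided by $|\pi_L\nu|$. Hence $\tau_k\lesssim s_k|\pi_L\nu|^{-k}$. The projection of $\partial B$ to $L^\perp$ has Jacobian $|\pi_L\nu|$, so

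$$\int_{\mathcal E_m}\int_{\partial X}\tau_k\ dE\lesssim\int_{\partial B}s_k\int|\pi_L\nu|^{1-k}\,dL\lesssim a\Lambda^k.$$

The integral in $L$ is finite because $k-1<m$. Thus (12) integrates to $\lesssim a\varepsilon\Lambda^{m_j}$, which proves (10).

For (11), take for $B$ the ball of centre $0$ and radius $R+6$. It satisfies the hypotheses with $a\lesssim1$, and $P\subset gB$ whenever $|g0|\le1$. ■

## 6. Intrinsic volumes and the kinematic formulas

We define intrinsic volumes by Crofton's formula, which involves no approximation.

DEFINITION 6.1 *Let $X\subset\mathbb R^d$ be compact and $0\le j\le d$. We say that $V_j(X)$ exists if $E\mapsto\chi(X\cap E)$ is defined almost everywhere on $\mathcal E_{d-j}$ and is Lebesgue integrable. We then put*

$$V_j(X)=\frac{[d]}{[j]\,[d-j]}\int_{\mathcal E_{d-j}}\chi(X\cap E)\,dE.$$

Thus $V_0=\chi$ and $V_d$ is the volume. We use the following results of Federer (1959); see also Rataj and Zähle (2019).

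- For a compact set of positive reach, all the $V_j$ exist and are the total masses of its curvature measures.
- For a smooth body and $j<d$, $V_j$ is a fixed positive multiple of the boundary integral of $\sigma_{d-1-j}$.
- For two compact sets of positive reach, $A\cap gB$ has positive reach for almost every $g$, and (1) holds with an integrable integrand.

THEOREM 6.1 *Let $A\in\mathcal P$. Then $\chi(A)$ is defined and equals $\chi(A_i)$ for all $i\ge i_0$. If $1\le j\le d-1$ and $\gamma>\gamma_j$, then $V_j(A)$ exists, $V_j(A_i)\to V_j(A)$, and*

$$|V_j(A)-V_j(A')|\lesssim d_H(A,A')^{\theta_j},\qquad\forall A'\in\mathcal P.\tag{13}$$

**Proof.** The gradient flow of the function $h$ of Lemma 4.3 deforms $A_i$ onto $A_{i+1}$. The Čech cohomology of a decreasing intersection of compact sets is the direct limit of their cohomologies. This proves the first assertion.

Put $\beta_i(E)=\beta(A_i\cap E,A_{i+1}\cap E)$. By (11), $\int\beta_i\,dE\lesssim\varepsilon_i^{\theta_j}$, and these bounds are summable. Since the $\beta_i$ are integers, for almost every $E$ they vanish for all large $i$. For almost every $E$, the set $A\cap E$ therefore has the cohomology of the compact manifolds $A_i\cap E$ with $i$ large, and

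$$|\chi(A\cap E)-\chi(A_i\cap E)|\le\sum_{l\ge i}\beta_l(E),\qquad\forall i\ge i_0.$$

Hence $V_j(A)$ exists and $|V_j(A)-V_j(A_i)|\lesssim\varepsilon_i^{\theta_j}$. Taking $i=i_0$ and using (5), we also get $|V_j(A)|\lesssim1$.

So it suffices to prove (13) when $0<d_H(A,A')\le\varepsilon_{i_0}/100$. Take the largest $i$ with $d_H(A,A')\le\varepsilon_i/100$. By Proposition 4.1 and (11), $|V_j(A_i)-V_j(A'_{i+1})|\lesssim\varepsilon_i^{\theta_j}$, and (13) follows. ■

REMARK 6.1 *By Lemma 4.2, all the bodies $A_i$ lie in one class $\mathcal P(\gamma,C',R')$. So, for $\gamma>\gamma_j$, $V_j$ is the only extension of the classical intrinsic volume of smooth bodies which is continuous on every class $\mathcal P(\gamma,C,R)$.*

We come to the main result.

THEOREM 6.2 *Let $0\le j\le d-1$ and $\gamma>\gamma_j$, and let $A,B\subset\mathbb R^d$ be compact γ-paraconvex sets. Then $V_j(A\cap gB)$ exists for almost every $g$, it is integrable on $G$, and (1) holds. In particular, if $\gamma>2-2/d$,*

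$$\int_G\chi(A\cap gB)\,dg=\sum_{k=0}^d\frac{[k]\,[d-k]}{[d]}\,V_k(A)V_{d-k}(B).$$

**Proof.** We may assume that $A,B\in\mathcal P$. For $(g,E)\in G\times\mathcal E_{d-j}$ put

$$X_i=A_i\cap gB_i\cap E,\qquad Y_i=A_{i+1}\cap gB_i\cap E.$$

Then $X_i\supset Y_i\supset X_{i+1}$, and the $X_i$ decrease to $A\cap gB\cap E$.

By (5), we may apply (10) to the pair $(A_i,A_{i+1})$ and the body $B_i$. This bounds the integral of $\beta(X_i,Y_i)$. The substitution $(g,E)\mapsto(g^{-1},g^{-1}E)$ preserves the measure. So (10), applied to the pair $(B_i,B_{i+1})$ and the body $A_{i+1}$, bounds the integral of $\beta(Y_i,X_{i+1})$. Altogether,

$$\iint\beta(X_i,X_{i+1})\,dE\,dg\lesssim\varepsilon_i^{\theta_j}.$$

For almost every $(g,E)$ all the $X_i$ are compact manifolds with corners. As in the proof of Theorem 6.1, we conclude that $\chi(A\cap gB\cap E)$ is defined almost everywhere and that

$$\iint|\chi(A\cap gB\cap E)-\chi(X_i)|\,dE\,dg\lesssim\varepsilon_i^{\theta_j}.$$

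By Fubini's theorem, $V_j(A\cap gB)$ exists for almost every $g$ and is the limit in $L^1(G)$ of $V_j(A_i\cap gB_i)$.

Formula (1) holds for $A_i$ and $B_i$. Its right side involves only indices $k\ge j$. For $k<d$ we have $\gamma_k\le\gamma_j$, so these terms converge by Theorem 6.1. The volumes converge by monotonicity. ■

## 7. Normal cycles and curvature distributions

The normal cycle $N(P)$ of a smooth body is the current of integration over $\operatorname{nor}P\subset\mathbb R^d\times S^{d-1}$, oriented as $\partial P$. Zähle (1986) extended it to sets of positive reach and expressed the curvature measures as $N(P)(f\omega_j)$, where $f$ is a test function. The Lipschitz–Killing form $\omega_j$ has degree $j$ in the variable $x$ and degree $d-1-j$ in the variable $\nu$.

Let $\mathcal D_j$ be the space of smooth $(d-1)$-forms on $\mathbb R^d\times S^{d-1}$ of degree at most $d-1-j$ in $\nu$. Thus $\mathcal D_0$ consists of all smooth $(d-1)$-forms. Norms of forms are taken over $\{|x|\le R+6\}$, and $\Theta=\langle\nu,dx\rangle$ is the contact form.

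THEOREM 7.1 *Let $0\le j\le d-1$, $\gamma>\gamma_j$ and $A,A'\in\mathcal P$. For $\omega\in\mathcal D_j$ the limit $N(A)(\omega)=\lim N(A_i)(\omega)$ exists and depends only on $A$ and $\omega$. It has the following properties.*

i) *$|N(A)(\omega)|\lesssim\|\omega\|_{C^2}$ and $|N(A)(\omega)-N(A')(\omega)|\lesssim\|\omega\|_{C^2}\,d_H(A,A')^{\theta_j}$.*

ii) *It agrees with the classical value if $A$ has positive reach.*

iii) *The curvature distribution $f\mapsto N(A)(f\omega_j)$ takes the value $V_j(A)$ at $f=1$. For $j=0$ this is the Gauss–Bonnet formula.*

iv) *If $\gamma>2-2/d$, the current $N(A)$ vanishes on exact forms and on multiples of $\Theta$, that is, it is a Legendrian cycle.*

**Proof.** We use the differential of Rumin (1994), which was brought into the study of normal cycles by Bernig and Bröcker (2007).

The form $d\Theta$ is symplectic on $H=\ker\Theta=\nu^\perp\oplus\nu^\perp$. So multiplication by $d\Theta$ is an isomorphism from the $(d-2)$-forms on $H$ onto the $d$-forms on $H$, and it raises each of the two partial degrees by one. Hence there is a unique $(d-2)$-form $\xi$ whose contraction with the vector $(\nu,0)$ is zero and for which $d\omega+d\Theta\wedge\xi$ vanishes on $H$. Its degree in $\nu$ is at most $d-1-j$. It follows that

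$$d(\omega+\Theta\wedge\xi)=\Theta\wedge\Psi,$$

where $\Psi$ has degree at most $d-j$ in $\nu$ and $\|\Psi\|_{C^0}\lesssim\|\omega\|_{C^2}$.

Let $(P,Q)$ be an $\varepsilon$-pair, and put $\Gamma(x)=(x,\nabla h/|\nabla h|)$ on its shell $\Omega$. Since $\Theta$ vanishes on normal bundles, Stokes' formula gives

$$N(P)(\omega)-N(Q)(\omega)=\int_\Omega\Gamma^*(\Theta\wedge\Psi).$$

Evaluate the integrand on the basis formed by the normal and the principal directions $e_i$ of the level surface. Up to sign, the result is $\Psi\big((e_1,\kappa_1e_1),\dots,(e_{d-1},\kappa_{d-1}e_{d-1})\big)$. By (7),

$$|N(P)(\omega)-N(Q)(\omega)|\lesssim\|\omega\|_{C^2}\sum_{k\le m_j}\int_\Omega s_k\,dx\lesssim\|\omega\|_{C^2}\,\varepsilon^{\theta_j}.$$

With Proposition 4.1, this proves the existence of the limit and i), exactly as in Theorem 6.1.

Consider two approximating sequences of $A$, possibly built with different constants and with different exponents above $\gamma_j$. For large $i$ both satisfy (4) for a common smaller exponent above $\gamma_j$. By Proposition 4.1 they give the same limit.

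If $A$ has positive reach, we may thus use the exponent $2$. The reach of the $A_i$ is then bounded below, by Lemma 4.2. Normal cycles converge weakly under Hausdorff convergence with such a bound (Rataj and Zähle, 2019), which gives ii). Finally, iii) and iv) hold for the $A_i$ and pass to the limit, iii) by Theorem 6.1. ■

## 8. Sharpness of the exponents

Let $1\le j\le d-1$ and $m=d-j$. Write $x=(x',x_d)$. Fix a smooth body, diffeomorphic to a ball, which coincides with $\{x_d\ge0\}$ in the cylinder $\{|x'|<2,\ |x_d|<1\}$. For $u$ supported in the unit ball of $\mathbb R^{d-1}$, with $\|u\|_{C^1}<1/2$, let $D(u)$ be obtained from it by replacing $\{x_d\ge0\}$ with $\{x_d\ge u(x')\}$ in this cylinder.

Let $W$ be a smooth $\mathbb Z^m$-periodic function on $\mathbb R^m$, equal to $q(|y|)$ on the cube $Z=[-\frac12,\frac12]^m$. Here $q$ is nondecreasing, equal to $-1$ near $0$, and equal to $0$ on $[\frac13,\infty[$. An integration by parts in polar coordinates gives

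$$J:=-\int_ZW\det D^2W\,dy=\frac{|S^{m-1}|}m\int_0^\infty q'(r)^{m+1}\,dr>0.$$

Fix a smooth function $\zeta\ge0$, not identically zero, supported in the unit ball of $\mathbb R^{d-1}$, and put

$$w_\lambda(x')=\lambda^{-\gamma}\zeta(x')W(\lambda x_1,\dots,\lambda x_m).$$

LEMMA 8.1 *Let $1<\gamma<2$. There is $c>0$ such that, for every smooth $u$ as above and all sufficiently large $\lambda$ (depending on $u$),*

$$V_j(D(u+w_\lambda))-V_j(D(u))\ge c\,\lambda^{-\gamma\theta_j}.$$

**Proof.** Let $T(p)$ be the Hessian of $\sqrt{1+|p|^2}$. The principal curvatures of the graph of $u$ are the eigenvalues of $T(\nabla u)D^2u$. The first variation of $\int\sigma_{m-1}$ is $m$ times the integral of $\sigma_m$ against the outer normal velocity (Reilly, 1973). With $u_t=u+tw_\lambda$, the difference in the statement is therefore a fixed positive multiple of

$$-\int_0^1\!\!\int w_\lambda\,\sigma_m\big(T(\nabla u_t)D^2u_t\big)\,dx'\,dt.\tag{14}$$

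Let $T_m$ be the leading principal minor of $T$ of order $m$. As $\lambda\to\infty$ we have, uniformly in $x'$ and $t$,

$$\sigma_m\big(T(\nabla u_t)D^2u_t\big)=\lambda^{m(2-\gamma)}\Big(t^m\zeta^m\,T_m(\nabla u)\,(\det D^2W)(\lambda x_1,\dots,\lambda x_m)+o(1)\Big).$$

Now $\gamma\theta_j=\gamma-m(2-\gamma)$. By periodic averaging, the product of (14) and $\lambda^{\gamma\theta_j}$ tends to

$$\frac J{m+1}\int\zeta^{m+1}\,T_m(\nabla u)\,dx'.$$

This has a positive lower bound independent of $u$, because $T(p)$ is uniformly positive definite for $|p|\le1/2$. ■

REMARK 8.1 *For large $\lambda$ the bodies $D(w_\lambda)$ lie in one class $\mathcal P(\gamma,C,R)$, at distance $O(\lambda^{-\gamma})$ from $D(0)$. So the Hölder exponent in (13) is optimal for $\gamma_j<\gamma<2$.*

THEOREM 8.1 *Let $d\ge3$ and $1\le j\le d-2$. There is a compact domain $A$ of class $C^{1,\gamma_j-1}$ with the following properties.*

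i) *$A$ is the Hausdorff limit of smooth bodies $D_i$, lying in one class $\mathcal P(\gamma_j,C,R)$, such that $V_j(D_i)\to+\infty$.*

ii) *$\chi(A\cap E)$ is defined almost everywhere on $\mathcal E_{d-j}$, but is not integrable.*

iii) *If $j=1$ and $B$ is the unit ball, $\chi(A\cap gB)$ is defined almost everywhere on $G$, but is not integrable.*

**Proof.** Take $\gamma=\gamma_j$, so that $1<\gamma<2$ and $\theta_j=0$, and put $\alpha=\gamma-1$. We choose frequencies inductively, with $\lambda_1$ large and $\lambda_{i+1}\ge2\lambda_i$, and set

$$u_i=\sum_{l\le i}w_{\lambda_l},\qquad u=\lim u_i,\qquad D_i=D(u_i),\qquad A=D(u).$$

*Step 1*: The oscillation of $\nabla u_i$ between points at distance $r$ is at most a constant times

$$\sum_l\min(\lambda_l^{-\alpha},\ r\lambda_l^{1-\alpha})=O(r^\alpha).$$

So $u$ and the $u_i$ are uniformly bounded in $C^{1,\alpha}$. Their $C^1$ norms are less than $1/2$ if $\lambda_1$ is large. By Lemma 8.1, $V_j(D_{i+1})\ge V_j(D_i)+c$ whenever $\lambda_{i+1}$ is large enough. This gives i).

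*Step 2*: Suppose that $D_i$ has been chosen. Among the planes meeting a fixed ball containing all the sets $D(v)$, those transversal to $\partial D_i$ form a relatively open set of full measure. Choose a compact set $\mathcal K_i$ of them, omitting measure at most $2^{-i}$, such that

$$\int_{\mathcal K_i}|\chi(D_i\cap E)|\,dE\ge\Big|\int\chi(D_i\cap E)\,dE\Big|-1.$$

Transversal intersections are stable under $C^1$ perturbations. So there is $\eta_i>0$ such that $D(v)\cap E$ is homeomorphic to $D_i\cap E$ whenever $E\in\mathcal K_i$ and $\|v-u_i\|_{C^1}\le\eta_i$. We require of the later frequencies that $\|w_{\lambda_l}\|_{C^1}\le2^{-l}\eta_i$ for $l>i$. This imposes only finitely many lower bounds on each $\lambda_l$.

Then $\chi(A\cap E)=\chi(D_i\cap E)$ on $\mathcal K_i$ for every $i$. Hence $\chi(A\cap E)$ is defined almost everywhere, and by i) it is not integrable.

*Step 3*: Let $j=1$. The numbers $V_0(D_i)$ and $V_d(D_i)$ are bounded. So are the $V_k(D_i)$ for $2\le k\le d-1$, by Theorem 6.1, since $\gamma_1>\gamma_k$. Formula (1) for smooth bodies therefore gives $\int_G\chi(D_i\cap gB)\,dg\to+\infty$. In the same induction we carry out Step 2 also for compact sets of motions $g$ such that $g\,\partial B$ is transversal to $\partial D_i$. This gives iii). ■

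Since a compact $\gamma_j$-paraconvex set is γ-paraconvex for every $\gamma\le\gamma_j$, Theorems 6.2, 7.1 and 8.1 combine into the following characterization.

COROLLARY 8.1 *Let $d\ge3$ and $1<\gamma\le2$. The following statements are equivalent:*

i) *$\gamma>2-2/d$;*

ii) *for all compact γ-paraconvex sets $A,B\subset\mathbb R^d$, all the intrinsic volumes exist and the kinematic formulas (1) hold, with absolutely convergent integrals;*

iii) *$g\mapsto\chi(A\cap gB)$ is integrable whenever $A$ is a compact domain of class $C^{1,\gamma-1}$ and $B$ is the unit ball;*

iv) *the normal cycle of smooth bodies has a weakly continuous extension to every class $\mathcal P(\gamma,C,R)$.*
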